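# The Cost of Node Versioning in Dynamic Information Flow Tracking Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Information Flow Tracking (DIFT) defends a computer against Advanced Persistent Threats (APTs) by checking suspicious flows as they cross an information flow graph (IFG). Sahabandu et al. modeled this contest as an average reward stochastic game with unknown false-negative rates. Their analysis needs an acyclic IFG, so cycles are first removed by node versioning, which replaces a component by several copies. In this paper we ask how many versions are needed to preserve the game, and not only the causal dependencies. We show that the answer is governed by the shortest sequence of components that contains every attack path as a subsequence. For $N$ components, $2N$ versions preserve all dependencies, and $O(N^2)$ versions preserve every equilibrium in which a single-stage attack is profitable. Our main result is that $\Omega(N^2)$ versions are necessary even on subdivided square grids, and even on IFGs of bounded degree and bounded treewidth. With fewer versions, the model can report that every attack can be stopped when the APT in fact has an attack that cannot be detected. The proof uses fair division. Finally, we show that $N^{1+o(1)}$ versions suffice for pathwidth $o(\log N)$, whereas pathwidth $O(\log N)$ can already force $\Omega(N^2)$.

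## I. Introduction

An APT enters a system through a vulnerable component and works its way toward a valuable one. Its movements create information flows, which DIFT can tag and inspect. Inspections consume resources and sometimes miss the attack, so the defender must choose where to make them.

Sahabandu, Moothedath, Allen, Bushnell, Lee, and Poovendran [1] formulated this choice as a nonzero-sum stochastic game on the IFG, the *DIFT-APT game*. They studied its Average Reward Nash Equilibria (ARNE) when the false-negative rates are unknown. Their Assumption V.1 requires an acyclic IFG. They regard this as harmless because node versioning [3] removes cycles while retaining causal relationships.

Causal relationships record whether one component can reach another. The game also depends on the route, since some routes are checked less reliably than others. Versioning takes place before the false-negative rates are learned, so it has to work for all of them. This raises the question studied here: *how large must an acyclic version of an IFG be if it is to preserve the game, whatever the rates turn out to be?*

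The contributions of this paper are as follows.

- We define *faithful* versionings and construct one from any *node listing*, that is, any sequence containing all attack paths. For IFGs whose links pass through private relay nodes, a shortest listing gives the smallest faithful versioning up to $N$ extra nodes.
- We prove that the $n\times n$ grid needs listings of length $\Omega(n^4)$, and that bounded degree and treewidth also permit a quadratic lower bound. On the corresponding IFGs, plain unrolling is optimal up to a constant factor.
- We construct faithful versionings of size $O(N\log^w N)$ for every fixed pathwidth $w$, and of size $N^{1+o(1)}$ when $w=o(\log N)$. The last condition cannot be relaxed to $w=O(\log N)$.

### A. Related Work

Acyclicity gives the game of [1] its unichain structure. It also makes value iteration terminate in the constant-sum DIFT game of [2]. We know of no earlier study of the number of versions needed to preserve such games. Assadi, Hoppenworth, and Wein [9] approximate distances by collections of acyclic graphs, but their graphs may depend on the edge weights.

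Kennedy [4] introduced node listings for data flow analysis. Aho and Ullman [5] found listings of length $O(N\log N)$ for reducible flow graphs. Kleitman and Kwiatkowski [6] showed that listing all simple paths of a complete graph takes $(1-o(1))N^2$ letters. The closest earlier result is due to Markowsky and Tarjan [7], who constructed graphs of in-degree and out-degree at most two that need length $\Omega(N^2)$. Eppstein [8] proved related bounds for fixed sequences of shortest path relaxations. To our knowledge, no quadratic bound was known for planar graphs or for bounded treewidth, where small separators might be expected to help.

Our lower bounds divide an interval recursively, in the spirit of the cake-cutting procedure of Even and Paz [10], using a theorem of Stromquist and Woodall [11]. The grid layout adapts the H-tree of circuit design [12]. The pathwidth recursion resembles the succinct tree coding of Jurdziński and Lazić [13].

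### B. Organization of the Paper

Section II collects definitions and known results, and Section III recalls the game. Section IV defines faithful versioning, and Section V relates it to node listings. Section VI proves the quadratic lower bounds. Section VII gives the construction for small pathwidth, and Section VIII concludes.

## II. Formal Definitions and Existing Results

### A. Node Listings

Consider a directed or undirected graph $G$ with disjoint nonempty sets of *entry points* and *destinations*. Paths never repeat a vertex. An *attack path* starts at an entry point and ends at the first destination it meets.

**Definition II.1.** A *node listing* of $G$ is a word over its vertices that contains every attack path as a subsequence, not necessarily contiguous. The minimum length of a node listing is denoted by $\nu(G)$.

Repeating the list of all $N$ vertices $N$ times shows that $\nu(G)\le N^2$.

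### B. Treewidth and Pathwidth

A *tree decomposition* assigns a set of vertices, called a bag, to each node of a tree. Every edge must lie in some bag, and the bags containing any given vertex must form a nonempty subtree. The width is the largest bag size minus one. The *treewidth* is the least possible width, and the *pathwidth* is the least width when the tree is a path. Edge directions are ignored.

### C. Markov Decision Processes and Fair Division

The following two results are used in Sections V and VI, respectively.

**Proposition II.2 ([14], Chapter 9).** In a finite Markov decision process with the average reward criterion, some stationary policy is optimal among all randomized, history-dependent policies.

**Proposition II.3 ([11]).** Let $\mu_1,\dots,\mu_m$, with $m\ge2$, be finite nonatomic measures on a circle $C$, and let $\theta\in[0,1]$. There is a union $K$ of at most $m-1$ arcs such that $\mu_i(K)=\theta\mu_i(C)$ for every $i$.

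## III. System and Defender Models

In this section we recall the game of [1] with one attack stage. Remark V.5 discusses several stages.

The IFG is a directed graph $\mathcal G=(V,E)$ with $N$ components, entry points $\mathcal E$, and destinations $\mathcal D$. It may contain cycles. The state space is $\{s_0\}\cup V$. At $s_0$, the APT selects an entry point. From a destination, the game returns to $s_0$ in one step.

At any other state $u$, the players act simultaneously. The APT chooses an out-neighbor $a$ or quits, written $a=\varnothing$. DIFT either does nothing or checks one out-neighbor outside $\mathcal E\cup\mathcal D$. If it checks $a$, the APT is detected with probability $1-FN(a)$, where $FN(a)\in[0,1]$ is the false-negative rate. Detection and quitting lead to $s_0$. Otherwise the next state is $a$. An *attempt* is the play between successive visits to $s_0$.

The rewards are as follows.

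| Event | APT | DIFT |
|---|---|---|
| The APT is detected | $\alpha_A<0$ | $\alpha_D>0$ |
| The APT quits | $\sigma_A<0$ | $\sigma_D>0$ |
| The APT enters a destination | $\beta_A>0$ | $\beta_D<0$ |
| DIFT makes a check at $u$ | $0$ | $C_D(u)<0$ |

The reward table in [1] waives DIFT's negative terms in some corner cases. Our proofs hold under either convention. The rewards and false-negative rates together are the *parameters*.

Let $\rho_A$ and $\rho_D$ be the long-run expected average rewards from $s_0$. A pair $(\pi_D,\pi_A)$ of stationary policies is an ARNE if neither player can improve its average reward by changing its own stationary policy. The *attack value* is
$$\rho^*(\mathcal G)=\inf_{\pi_D}\sup_{\pi_A}\rho_A(\pi_D,\pi_A),$$
where both policies are stationary.

## IV. Problem Formulation: Faithful Versioning

We allow any method of creating versions, subject to the following conditions.

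**Definition IV.1.** A *versioning* of $\mathcal G$ is an acyclic directed graph $\mathcal H$ whose nodes are versions of components of $\mathcal G$, such that:

1. every component has a version;
2. an edge from a version of $u$ to a version of $v$ requires $(u,v)\in E$ or $u=v$;
3. no node has two out-neighbors that are versions of the same component.

Versions inherit their component's parameters and its status as an entry point or destination. The *size* $|\mathcal H|$ is the number of nodes.

Condition 3 prevents the APT from evading a check merely by choosing between duplicates of one link.

**Definition IV.2.** A versioning is *faithful* if the following hold for every choice of parameters.

- **(F1)** For each ARNE on $\mathcal G$ with $\rho_A>0$, some ARNE on $\mathcal H$ gives both players the same average rewards.
- **(F2)** If either of $\rho^*(\mathcal G)$ and $\rho^*(\mathcal H)$ is positive, then they are equal.

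The restriction to profitable attacks is necessary. Suppose $FN\equiv1$ and the APT can reach a cycle but no destination. Circling forever, with no checks, is an ARNE with $\rho_A=0$. On any versioning, the APT must quit at bounded intervals, so $\rho_A<0$.

## V. Analyzing Faithful Versionings

In this section we first show that a profitable APT never goes around a cycle. We then relate faithful versionings to node listings in both directions.

Call a stationary APT policy *direct* if every sequence of moves that it can make from $s_0$, when not interrupted by detection, traces an attack path.

**Lemma V.1.** The following statements hold on any IFG.

1. In an ARNE with $\rho_A>0$, the APT's policy is direct.
2. If $0<z<\rho^*(\mathcal G)$, some direct policy earns at least $z$ against every DIFT policy, stationary or not.

*Proof.* For $W:V\to\mathbb R$ and a mixed DIFT action $\delta$, define
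$$Q_W(\delta,\varnothing)=\sigma_A,\qquad Q_W(\delta,v)=p\alpha_A+(1-p)W(v),$$
where $p=\delta(v)(1-FN(v))$ is the detection probability. For $z>0$, consider the equations
$$W(u)+z=\begin{cases}\beta_A,&u\in\mathcal D,\\ \max_a Q_W(\delta_u,a),&u\notin\mathcal D.\end{cases}\tag{1}$$
For statement 1, take $z=\rho_A$ and $\delta_u=\pi_D(u)$. For statement 2, let $\delta_u$ minimize the right-hand side. In both cases (1) is the fixed point equation of a continuous self-map of $[\sigma_A-z,\beta_A]^V$, so it has a solution.

Put $\psi(s_0)=0$, $\psi=-z$ on $\mathcal D$, and $\psi=W$ elsewhere. Define the *adjusted reward* of a step as the APT's expected reward plus the expected change in $\psi$. It equals

- $W(e)$ at $s_0$, when entry point $e$ is chosen;
- $z$ at a destination;
- $Q_W(\delta,a)-W(u)$ at any other state $u$.

Since the changes in $\psi$ telescope, adjusted and true rewards have the same long-run average.

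Suppose $W(u)>0$ and $a$ attains the maximum in (1). Since $\alpha_A,\sigma_A<0$, we obtain
$$a\ne\varnothing,\qquad p<1,\qquad W(a)\ge W(u)+z.\tag{2}$$
Thus a policy is direct if it starts where $W>0$ and uses only maximizers at the states it reaches.

We now prove statement 1. A recurrent class that omits $s_0$ has APT reward zero. Consider a policy that always uses maximizers and enters where $W$ is largest. Against $\pi_D$, its adjusted reward is $z>0$ away from $s_0$, so it has no such class and $s_0$ is recurrent. It cannot earn more than $z$, and hence $W\le z$ on $\mathcal E$.

All adjusted rewards against $\pi_D$ are therefore at most $z$. The equilibrium policy earns $z>0$, so $s_0$ is recurrent under it, and every action it uses in that class has adjusted reward exactly $z$. It thus starts where $W=z$, and (2) applies at each step. The condition $p<1$ ensures that the next state is again in the class. Hence the policy is direct.

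For statement 2, some entry point has $W(e)>z$, since otherwise $(\delta_u)$ would hold the APT to $z$. Let the APT enter at $e$ and play an optimal mixed action of the matrix game $Q_W$ at each state. This action is supported on maximizers against $\delta_u$, so the policy is direct. Its adjusted reward is at least $z$ at every step, whatever DIFT does. ∎

Algorithm V.1 converts a word into a versioning.

> **Algorithm V.1** (Versioning from a word $\omega=\omega_1\cdots\omega_\ell$)
>
> 1. For each position $i$, create a version of $\omega_i$.
> 2. For each component $v$, create one more version $\bar v$ with no outgoing edges.
> 3. For each position $i$ and edge $(\omega_i,v)\in E$, join $i$ to the first later position carrying $v$. If there is none, join $i$ to $\bar v$.

**Theorem V.2.** Applied to a node listing, Algorithm V.1 returns a faithful versioning. Hence every IFG has a faithful versioning of size $\nu(\mathcal G)+N\le N^2+N$.

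*Proof.* The output $\mathcal H$ satisfies Definition IV.1. The actions at position $i$ correspond bijectively to those at $\omega_i$, so stationary policies lift from $\mathcal G$ to $\mathcal H$. At $s_0$, the lifted APT selects the first version of its entry point. We use two observations.

First, a lifted direct policy never reaches a node $\bar v$. Its routes are subsequences of $\omega$, and matching each letter as early as possible always finds a subsequence that exists. Any DIFT policy against it can therefore be imitated on $\mathcal G$, with the same rewards, by remembering the current version.

Second, any APT policy against a lifted $\pi_D$ can be imitated on $\mathcal G$, with the same APT rewards. The APT remembers its version and quits on reaching a node $\bar v$ that is not a destination.

By Proposition II.2, memory does not help against a stationary opponent. The two observations and Lemma V.1 therefore show that an ARNE with $\rho_A>0$ lifts to an ARNE with the same rewards. This is (F1).

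The second observation also gives $\rho^*(\mathcal H)\le\rho^*(\mathcal G)$. The first, with statement 2 of Lemma V.1, gives $\rho^*(\mathcal H)\ge z$ whenever $0<z<\rho^*(\mathcal G)$. This proves (F2). ∎

For the converse, let $B$ be an undirected graph with one entry point $e$ and one destination $t$. Its *relay IFG* $\mathcal G(B)$ has a link
$$u\to x_{uv}\to y_{uv}\to v$$
for every ordered pair of adjacent vertices, where $x_{uv}$ and $y_{uv}$ are new nodes. Deleting these nodes from a listing shows that $\nu(\mathcal G(B))\ge\nu(B)$.

The next theorem shows that a versioning that is too small can reverse the outcome of the game.

**Theorem V.3.** Let $\mathcal H$ be a versioning of $\mathcal G=\mathcal G(B)$ with $|\mathcal H|<\nu(\mathcal G)$. There are parameters for which the following hold.

1. On $\mathcal G$, the APT has an attack that cannot be detected. An ARNE exists, every ARNE has $\rho_A>0$, and $\rho^*(\mathcal G)>0$.
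2. On $\mathcal H$, DIFT can make every attempt fail. Every ARNE has $\rho_A<0$, and $\rho^*(\mathcal H)<0$.

In particular, both (F1) and (F2) fail.

*Proof.* Write down the components of the nodes of $\mathcal H$ in a topological order. The resulting word $\omega$ misses some attack path $P$. Set $FN(y_{uv})=0$ for every $y_{uv}$ outside $P$, and $FN=1$ elsewhere. With $T=|\mathcal H|+1$, set
$$\beta_A=1,\quad \alpha_A=\sigma_A=-2T,\quad \beta_D=-1,\quad \alpha_D=\sigma_D=1,\quad C_D\equiv-\tfrac1{2T}.$$
Let $\pi_D^0$ check $y_{uv}$ at every $x_{uv}$ outside $P$, and make no other checks. By condition 3 of Definition IV.1, this rule also defines a policy on $\mathcal H$. Against it, an attempt can succeed only by following $P$, possibly through several consecutive versions of a component.

On $\mathcal G$, following $P$ earns $1/(|P|+1)$ against every defense, where $|P|$ counts vertices. This policy is a best response to $\pi_D^0$. Conversely, $\pi_D^0$ makes no checks along $P$, where checks are useless. The pair is an ARNE, and statement 1 follows.

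On $\mathcal H$, a success against $\pi_D^0$ would exhibit $P$ as a subsequence of $\omega$. Every attempt therefore ends in detection or quitting within $T$ steps. This gives $\rho^*(\mathcal H)<0$ and guarantees DIFT at least $1/T-1/(2T)$.

In an ARNE on $\mathcal H$, let $f$ be the frequency of failures per step. Then $f\ge\rho_D\ge1/(2T)$. Successes have frequency at most $1/2$, so $\rho_A\le 1/2-2Tf<0$. ∎

Thus the smallest faithful versioning of a relay IFG has between $\nu(\mathcal G)$ and $\nu(\mathcal G)+N$ nodes.

**Remark V.4.** Two weaker goals need only $2N$ versions. To preserve reachability, take the strongly connected components in topological order. List each one along an in-tree toward a root, then along an out-tree from that root, and omit the nodes $\bar v$. To preserve one known profitable ARNE, list the components in increasing order of $W$. By (2), this word contains every route that the APT uses.

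**Remark V.5.** Suppose the attack has $M$ stages and $\alpha_A^j<\sigma_A^j$ in each stage $j\ge2$. In those stages, (1) gives $W(u)+z\ge\sigma_A^j>\alpha_A^j$, so a maximizer either quits or satisfies (2). The route within each stage is again a path. The proof of Theorem V.2 then applies to $M$ copies of any word that contains all paths.

## VI. Quadratic Lower Bounds

In this section we read a candidate listing as a timetable. We divide its time axis among regions of the graph, so that each region receives periods in which few of its own vertices are listed. A path that visits the regions in the order of their periods then cannot be completed in time.

### A. Dividing the Time Axis

Let $\mathbb T_h$ be the complete binary tree of height $h\ge1$, with leaves at height zero. Its leaves $\tau$ are associated with disjoint vertex sets $X_\tau$ of a graph. Fix a word $\omega$ of length $4^h$, and let its $i$th letter occupy the *slot* $[i-1,i]$.

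For a leaf $\tau$, let $\mu_\tau$ be Lebesgue measure restricted to the slots whose letters lie in $X_\tau$. For a node $\tau$ with children $L$ and $R$, put $\mu_\tau=\mu_L+\mu_R$.

A *division* gives the root the single *piece* $[0,4^h]$. Each internal node cuts its pieces into finitely many intervals of positive length and passes each interval to one child. Let $j_\tau$ be the number of pieces of $\tau$, and let $A_\tau$ be their union. The *load* of $\tau$ is $\mu_\tau(A_\tau)$.

List the pieces held by leaves in time order as $I_1,\dots,I_r$, with owners $\tau_1,\dots,\tau_r$. A path *follows the division with dwell $d$* if it passes through $d$ vertices of $X_{\tau_1}$, then $d$ further vertices of $X_{\tau_2}$, and so on. It may visit other vertices in between.

**Lemma VI.1.** If every leaf has load at most an integer $b$, then a path that follows the division with dwell $b+2$ is not a subsequence of $\omega$.

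*Proof.* Suppose the path is matched to slots of $\omega$. We claim that the last slot of its $i$th group starts no earlier than the right end of $I_i$.

By induction, all slots of this group start no earlier than the left end of $I_i$. At most $b$ of them lie within $I_i$, and at most one straddles its right end. The group has $b+2$ slots, which proves the claim. For $i=r$, the last slot would lie beyond the word, a contradiction. ∎

To route such a path without repeating vertices, we must also control the number of pieces. Call a division *nested* if, at every internal node, one child's pieces are consecutive in the time order of the pieces of both children.

**Lemma VI.2.** Every word $\omega$ of length $4^h$ admits each of the following.

1. A division with $j_\tau\le16$ at every node and load at most $1$ at every leaf.
2. A nested division with $j_\tau\le(4/3)^g+8$ at every node of height $g$ and load at most $8$ at every leaf.

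*Proof.* We proceed from the root. At a node $\tau$ of height $g\ge1$, glue its pieces in time order into a circle. Let $\kappa$ be the measure that spreads mass one uniformly over each piece.

Suppose we give $L$ a union of at most $k$ arcs and give $R$ the rest. Each piece of a child is either a whole piece of $\tau$ or ends at one of at most $2k$ cut points. Each cut point bounds one piece of each child. Therefore
$$j_L\le\kappa(A_L)+2k,\qquad j_R\le\kappa(A_R)+2k.\tag{3}$$

For statement 1, we maintain $j_\tau\le16$ and load at most $4^g$. Let $p=\mu_L(A_\tau)/\mu_\tau(A_\tau)$, with $p=1/2$ if the load is zero. Let $\theta$ be the point of $[1/4,3/4]$ nearest to $1-p$. Then
$$\theta p\le\tfrac14,\qquad(1-\theta)(1-p)\le\tfrac14.$$
Proposition II.3 gives at most two arcs carrying a fraction $\theta$ of each of $\mu_L$, $\mu_R$, and $\kappa$. Give them to $L$. Both children then have load at most $4^{g-1}$. By (3), each has at most $\frac34\cdot16+4=16$ pieces.

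For statement 2, we use a single arc, which makes the division nested. Define
$$\Phi(\tau)=\mu_\tau(A_\tau)+3^g j_\tau.$$
We maintain $\Phi(\tau)\le4^g+8\cdot3^g$, which holds at the root. Put
$$\tilde\mu_L=\mu_L+3^{g-1}\kappa,\qquad \tilde\mu_R=\mu_R+3^{g-1}\kappa,$$
and let $x,y>0$ be their respective masses on $A_\tau$. Then $x+y\le\Phi(\tau)$.

By Proposition II.3, some arc carries a fraction $y/(x+y)$ of both measures. Giving it to $L$ yields
$$\tilde\mu_L(A_L)=\tilde\mu_R(A_R)=\frac{xy}{x+y}\le\frac{\Phi(\tau)}4.$$
By (3),
$$\max\{\Phi(L),\Phi(R)\}\le\frac{\Phi(\tau)}4+2\cdot3^{g-1}\le4^{g-1}+8\cdot3^{g-1}.$$
Dividing the invariant by $3^g$ gives the bound on $j_\tau$. A leaf has $\Phi\le9$ and at least one piece, so its load is at most $8$. ∎

### B. Graphs of Bounded Treewidth

Let $B_h$ be obtained from $\mathbb T_h$ by replacing each node with a clique of $48$ vertices and joining the cliques of adjacent nodes completely. Choose distinct $e$ and $t$ in the root clique.

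This graph has fewer than $96\cdot2^h$ vertices and bounded degree. Bags consisting of two adjacent cliques show that its treewidth is at most $95$. Bags consisting of the cliques along a root-to-leaf branch, taken from left to right, show that its pathwidth is less than $48(h+1)$.

**Theorem VI.3.** For every $h\ge1$, we have $\nu(B_h)>4^h$.

*Proof.* Since shorter words can be padded, consider a word of length $4^h$. Let $X_\tau$ be the clique of leaf $\tau$, and take the first division of Lemma VI.2. Walk in $\mathbb T_h$ from the root to $\tau_1,\dots,\tau_r$ in turn and back to the root, always by shortest routes.

Each piece of a node $\tau$ is a union of consecutive leaf pieces. The walk therefore enters the subtree of $\tau$ at most $j_\tau\le16$ times. An internal node is reached at most $16$ times from each neighbor, and is visited at most $48$ times in all.

Replace each visit to an internal node by an unused vertex of its clique, starting with $e$ and ending with $t$. At a leaf, use three unused vertices for each of its at most $16$ pieces. The result is an attack path that follows the division with dwell $3$. By Lemma VI.1, the word misses it. ∎

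### C. Square Grids

In the plane, the visits must also be routed without crossings. Nested divisions make this possible.

**Theorem VI.4.** Let $B$ be the $n\times n$ grid, with $e$ and $t$ its top left and top right corners. Then $\nu(B)=\Theta(n^4)$.

*Proof.* Only the lower bound needs proof. We first lay out $\mathbb T_h$ in the grid, independently of the word, and then route a path.

*Layout.* Put $m_g=2\lceil(4/3)^g\rceil+16$. Let $S_0$ be a single row of $90$ vertices. To form the rectangle $S_g$, place two copies of $S_{g-1}$ side by side. Leave $m_g$ columns to their left, between them, and to their right. Leave $m_g$ rows below them and $2m_g+1$ rows above them. Finally, rotate the whole rectangle a quarter turn counterclockwise.

The width $a_g$ and height $b_g$ of $S_g$ satisfy
$$a_g=b_{g-1}+3m_g+1,\qquad b_g=2a_{g-1}+3m_g.$$
Thus $c_g=\max\{\sqrt2\,a_g,b_g\}$ satisfies $c_g\le\sqrt2\,c_{g-1}+O((4/3)^g)$. Since $4/3<\sqrt2$, both sides of $S_h$ are $O(2^{h/2})$.

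For large $n$, we may therefore choose $h$ with $4^h=\Omega(n^4)$ and place $S_h$ directly beneath the top row of $B$. Each tree node of height $g$ corresponds to a copy of $S_g$. The copies of $S_0$ are the sets $X_\tau$.

*Routing.* Fix a word of length $4^h$ and take the nested division of Lemma VI.2. We claim that the rectangle of each node $\tau$ contains disjoint paths $P_1,\dots,P_{j_\tau}$, one for each piece in time order, with the following properties.

- **(a)** The path $P_i$ passes through ten vertices of the owner of each leaf piece contained in the $i$th piece, in time order.
- **(b)** In the rectangle's own orientation, all path ends lie on its top row. From left to right they are the start of $P_1$, the end of $P_1$, the start of $P_2$, and so on.

A leaf has at most nine pieces, so consecutive blocks of ten vertices suffice.

Consider a node of height $g\ge1$ before its final rotation, and write $m=m_g$. Each child has at most $m$ path ends, and the node itself needs at most $m$. By nestedness, the children's pieces form three consecutive groups, possibly empty. The middle group belongs to one child, and the first and last belong to the other.

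Suppose the middle group belongs to the right child. Number the rows above the children $1,\dots,2m+1$ going up. Extend all ends of the first and middle groups straight up to row $m+1$. Extend the $i$th end of the last group, counted from the right, as follows:

1. up to row $i$;
2. right to the $i$th column between the children;
3. down to distance $m+1-i$ below the children;
4. right to distance $m+1-i$ beyond the right child;
5. up to row $m+1$.

These routes are concentric, first around the top right corner of the left child and then around three sides of the right child. They are disjoint from one another and from the straight extensions, and they keep their left-to-right order. All ends now appear on row $m+1$ in time order. If the middle group belongs to the left child, the mirror image of this construction takes the first group around the left child, with the same result.

Whenever two consecutive child pieces come from the same piece of $\tau$, join the end of the first path to the start of the second along row $m+1$. No other end lies between them. This produces paths satisfying (a).

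Extend the $i$th remaining end, counted from the right, up to row $m+1+i$ and then right to the last column. These extensions are disjoint, and the ends now appear in time order from top to bottom. The rotation turns this column into the top row and gives (b). The claim follows.

The root has one piece and hence one path. Extend its ends up to the top row of $B$, and then outward to $e$ and $t$. This attack path follows the division with dwell $10$. By Lemma VI.1, the word misses it. Hence $\nu(B)>4^h=\Omega(n^4)$. ∎

The following corollary translates these bounds to the game.

**Corollary VI.5.** The smallest faithful versioning has size $\Theta(N^2)$ for each of the following families of bounded-degree IFGs:

1. the relay IFGs of square grids, which are planar;
2. the IFGs $\mathcal G(B_h)$, which have treewidth at most $95$ and pathwidth $O(\log N)$.

For some constant $c>0$, every versioning of these IFGs with fewer than $cN^2$ nodes exhibits the reversal in Theorem V.3.

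*Proof.* For $B$ of bounded degree, passing to $\mathcal G(B)$ multiplies the number of vertices by at most a constant. It preserves planarity, does not increase a treewidth of at least two, and adds at most two to the pathwidth. Apply Theorems V.2, V.3, VI.3, and VI.4. ∎

**Remark VI.6.** Consider a fixed sequence of edge relaxations that computes the distance from $e$ to $t$ for all nonnegative weights. It must contain the edges of every attack path in order, as one sees by giving that path weight zero and all other edges weight one. Theorem VI.4 therefore shows that no fixed sweeping order on a grid beats the worst-case operation count of the Bellman–Ford algorithm by more than a constant factor.

## VII. Design and Analysis of a Near-Linear Versioning

In this section we construct short listings for IFGs of small pathwidth. We work in the underlying undirected graph.

Take a path decomposition of width $w$ with at most $N$ bags. Pad it with empty bags to length $2^q-1$, where $q=\lceil\log_2(N+1)\rceil$. Each vertex occupies an interval of bags.

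The *span* of a path is the interval of bags that it meets. Its *thickness* is the largest number of its vertices in one bag, which is at most $w+1$. A path is *forward* if its first vertex lies in the first bag of its span and its last vertex lies in the last.

For a range $J$ of $2^g-1$ consecutive bags, let $V_J$ be the set of vertices whose intervals lie within $J$. Let $J^-$ and $J^+$ be the ranges to the left and right of the middle bag. Let $X$ list the vertices of $V_J$ in the middle bag once each. Define the words
$$F_k(J)=F_k(J^-)\;U_{k-1}(J)\;X\;U_{k-1}(J)\;X\;U_{k-1}(J)\;F_k(J^+),\tag{4}$$
$$U_k(J)=U_{k-1}(J)\;F_k(J)\;\overline{F_k(J)}\;U_{k-1}(J),\tag{5}$$
where the bar denotes reversal. Both words are empty when $k=0$ or $J$ is empty.

**Lemma VII.1.** The word $U_k(J)$ contains every path in $V_J$ of thickness at most $k$. The word $F_k(J)$ contains every such path that is forward.

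*Proof.* We use induction on $k$, and for each $k$ on the length of $J$. A path of thickness zero is empty.

Let $P$ be forward. If it avoids $X$, it lies on one side of the middle bag, and induction applies. Otherwise write $P=P_1\,x\,P_2\,y\,P_3$, where $x$ and $y$ are its first and last vertices in $X$. If these coincide, omit $P_2$ and $y$.

The spans of $P_1x$ and $yP_3$ cover the span of $P$. Every bag meeting $P_2$ therefore contains a vertex of $P$ outside $P_2$, so $P_2$ has thickness at most $k-1$.

If $P_1$ is nonempty, it lies in $V_{J^-}$. Split it as $P_1'P_1''$ just after a vertex in the last bag of its span. Then $P_1'$ is forward and has the same span as $P_1$, so $P_1''$ has thickness at most $k-1$. Symmetrically, write $P_3=P_3''P_3'$, where $P_3'$ is forward in $V_{J^+}$ and $P_3''$ has thickness at most $k-1$. The seven parts
$$P_1',\quad P_1'',\quad x,\quad P_2,\quad y,\quad P_3'',\quad P_3'$$
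fit into the seven factors of (4).

Finally, any nonempty path has a subpath with the same span that is forward or the reverse of a forward path. The parts before and after this subpath have thickness at most $k-1$. Hence the path fits into (5). ∎

The next theorem bounds the size of the resulting versioning.

**Theorem VII.2.** Every IFG of pathwidth $w$ has a faithful versioning of size at most
$$N+4\cdot9^w\binom{q+w-1}{w}N.$$
This is $O(N\log^wN)$ for fixed $w$, and $N^{1+o(1)}$ when $w=o(\log N)$.

*Proof.* Let $u(k,g)$ and $f(k,g)$ be the largest numbers of occurrences of one vertex in $U_k(J)$ and $F_k(J)$, over ranges of length $2^g-1$. A vertex belongs to at most one of $V_{J^-}$, $X$, and $V_{J^+}$. Unrolling (4) and then using (5) gives
$$f(k,g)\le2+3\sum_{i=1}^g u(k-1,i),\qquad u(k,g)\le4+8\sum_{i=1}^g u(k-1,i).$$
In particular, $u(1,g)\le4$. For $k\ge2$, the identity $\sum_{i=1}^g\binom{i+k-3}{k-2}=\binom{g+k-2}{k-1}$ yields, by induction,
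$$u(k,g)\le4\cdot9^{k-1}\binom{g+k-2}{k-1}.$$
By Lemma VII.1, the word $U_{w+1}$ on the full range is a node listing. Theorem V.2 gives the stated size. For $1\le w=o(q)$, both $9^w$ and $\binom{q+w}{w}\le(3(q+w)/w)^w$ are $2^{o(q)}$, which proves the last assertion. ∎

By statement 2 of Corollary VI.5, the condition $w=o(\log N)$ cannot be weakened to $w=O(\log N)$.

## VIII. Conclusion

We studied the cost of making an IFG acyclic before its false-negative rates are known. Linear size preserves all causal dependencies, or any one known profitable equilibrium. Preserving the profitable equilibria for all parameters takes quadratic size in the worst case, and neither planarity nor bounded treewidth reduces this cost. Near-linear size is available below logarithmic pathwidth.

We have not optimized the treewidth bound of $95$, and the smallest treewidth that forces quadratic size remains open. It is also open whether a randomized versioning can be smaller on these graphs if it need only succeed with high probability for each fixed choice of parameters.
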